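# The Price of Model-Free Navigation in Active Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well an agent can explore a communicating Markov decision process with $S$ states and $A\ge2$ actions when its strategy is computed from value functions instead of a model. We consider rules that receive the optimal $Q$-function and all moments of the next-state value, adaptively request $K$ further exact value functions, and then commit to a mixture of stationary policies. A request may be a one-step backup, a discounted value with discount bounded away from one, or a goal-reaching time. We compare the resulting characteristic time for best policy identification with the optimal one under navigation constraints. For a fixed discount factor, as $K\to\infty$ with $K/S$ bounded away from one, the best worst-case ratio $R$ satisfies

$$\ln R=(1+o(1))\,\frac{\ln K\,\ln (AK)}{\ln\frac{S}{S-K}}.$$

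A polynomial ratio therefore takes $(1-o(1))S$ value functions, while $S-1$ of them determine the model. The upper bound is attained with $K$ random goals. The lower bound uses very small transition probabilities. For deterministic rules with $K+1\le S/16$, we also construct instances whose optimal characteristic time is polynomial, while that of the rule is $A^{\Omega(S/((K+1)\log S))}$.

## 1 Introduction

In Best Policy Identification (BPI), an agent explores an unknown Markov decision process (MDP) until it can name the optimal policy with high confidence. The instance-specific lower bound for this task prescribes how often each state-action pair should be visited [1, 2]. When the agent follows a single trajectory, these frequencies must also satisfy *navigation constraints*, which involve the whole transition function.

Russo and Proutiere [13] asked whether this approach can be made model-free. Their algorithm, MF-BPI, computes an allocation from the optimal $Q$-function and one moment of the next-state value. It then normalizes the allocation in each state to obtain an exploration policy. The navigation constraints play no part in this computation, and the two variants in [13] that do enforce them estimate the transition function.

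We ask how far this design can be improved. An agent could use a better formula and learn more moments. It could also learn values for auxiliary rewards, or for reaching chosen goals. Each addition costs one table of $SA$ numbers, so one may hope that a few tables can replace a model of size $S^2A$. To isolate this question, we remove all estimation error and all limits on computation, and count only the tables.

We make three contributions. (1) For deterministic rules that commit to a strategy after seeing $K\le S/16-1$ tables, we construct MDPs with polynomial optimal characteristic time on which the rule needs $A^{\Omega(S/((K+1)\log S))}$. (2) For randomized adaptive rules of this kind, we determine the logarithm of the best competitive ratio over communicating MDPs, including its leading constant, when $K\to\infty$ and $K/S$ stays away from one. Even $0.99S$ tables leave a superpolynomial ratio. (3) We give a non-adaptive rule that attains this constant from the exact values of $K$ random goals.

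## 2 Related Work

**Exploration under navigation constraints.** Allocations derived from instance-specific lower bounds were developed for bandits in [7], for MDPs with a generative model in [1], and for a single trajectory in [2]. Hu, Hu and Zhou [10] solve a related constrained problem for a fixed budget, again with an estimated model. Wang [18] shows that navigation need not increase the worst-case rate in several average-reward regimes, using rewards built from visit counts. Counts also drive optimistic $Q$-learning [11], and the policy mixtures of Hazan et al. [9] use an oracle for state distributions. We quantify what is lost when only value functions are available.

**Limits of model-free methods.** Combination locks are the classical obstacle to undirected exploration [19], and they already defeat rules with $K=0$. However, one well-chosen goal opens an ordinary lock. The closest separations are those of Sun et al. [14] and Pinon, Jungers and Delvenne [12]. Their bounds are exponential in the horizon, on state spaces that are themselves exponentially large, and [12] explicitly leaves out goal-conditioned methods. Cheikhi and Russo [6] study the information lost by value representations in policy evaluation. Our bounds concern tabular MDPs, are superpolynomial in the number of states, and allow adaptively chosen goals and auxiliary tasks in the spirit of [16].

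**Techniques.** Random landmarks go back to Ullman and Yannakakis [17]. Our deterministic construction uses rounding to a vertex of a polytope, as in Beck and Fiala [3]. The weakness of one-sided matrix-vector access is studied in [8, 15]. In particular, [15] proves an $\Omega(n/\log n)$ bound for detecting an all-ones column in an $n\times n$ matrix from bounded integer queries. As in [5], we keep part of a random matrix independent of the answers. Here the queries are nonlinear, and the sharp constant requires that each one expose at most one masking column.

## 3 Preliminaries

**Markov decision process.** An MDP $\phi$ has a state space $\mathcal S$ of size $S$, actions $\mathcal A=\{0,\dots,A-1\}$ with $A\ge2$, a kernel $P$, reward distributions on $[0,1]$, and a discount factor $\gamma\in(0,1)$. As in [13], we assume that $\phi$ is communicating and has a unique optimal policy. We write $(Pv)(s,a)=\sum_{s'}P(s'|s,a)v(s')$.

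Let $h_g(s)$ be the minimal expected time to reach $g$ from $s$. Put $H_g=1+Ph_g$, and let $D=\max_{s,g}h_g(s)$ be the diameter. We use the following fact [4]. If $g$ is accessible from every state of a finite MDP, then $h_g$ is the unique real solution of

$$h(g)=0,\qquad h(s)=\min_a\,\{1+(Ph)(s,a)\}\quad(s\ne g),\tag{1}$$

and every greedy policy attains it.

**Best policy identification.** The allocations that satisfy the navigation constraints, which we call *flows*, form the set

$$\Omega(\phi)=\Big\{\omega\in\Delta(\mathcal S\times\mathcal A):\ \omega(s)=\sum_{s',a'}P(s|s',a')\,\omega(s',a')\ \text{ for all } s\Big\},$$

where $\omega(s)=\sum_a\omega(s,a)$. The characteristic time of an allocation and its optimal value are given by

$$T(\omega)^{-1}=\inf_{\psi\in\mathrm{Alt}(\phi)}\sum_{s,a}\omega(s,a)\,\mathrm{KL}_{\phi|\psi}(s,a),\qquad T^\star=\inf_{\omega\in\Omega(\phi)}T(\omega).$$

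Here $\mathrm{Alt}(\phi)$ consists of the MDPs $\psi$ with $\phi\ll\psi$ in which the optimal policy of $\phi$ is not optimal. The term $\mathrm{KL}_{\phi|\psi}(s,a)$ is the sum of the reward and transition divergences at $(s,a)$. Identification with error probability $\delta$ requires at least $(1-o(1))T^\star\ln(1/\delta)$ expected steps as $\delta\to0$ [2]. By definition,

$$\omega\ge\omega'/R\ \text{ entrywise}\quad\Longrightarrow\quad T(\omega)\le R\,T(\omega').\tag{2}$$

**Model-free rules.** A *$K$-query rule* is given the reward distributions, $Q^\star$, and the law of $V^\star(s')$ under every $P(\cdot|s,a)$. It then makes at most $K$ adaptive queries of the following kinds.

- *Backup:* choose $v\in\mathbb R^{\mathcal S}$ and receive $Pv$.
- *Auxiliary task:* choose a reward $\tilde r\in\mathbb R^{\mathcal S\times\mathcal A}$ and a discount $\beta\in[0,\bar\beta]$. Receive the optimal $Q$-function, or that of a chosen stationary policy. The rule fixes $\bar\beta<1$ in advance, as close to one as it likes.
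- *Goal:* choose a state $g$ and receive $H_g$.

Answers are exact. The rule may randomize and perform any measurable computation. It finally outputs a finite mixture of stationary policies $\pi_i$ with weights $\alpha_i$. Its allocation is $\hat\omega=\sum_i\alpha_i\omega_{\pi_i}\in\Omega(\phi)$, where $\omega_\pi$ denotes the expected long-run frequencies of $\pi$. This corresponds to running the policies in increasingly long blocks. With exact estimates, tabular MF-BPI is a deterministic rule with $K=0$.

The *price* $R(S,A,K)$ is the infimum of the numbers $R$ for which some $K$-query rule satisfies

$$\mathbb P\big(T(\hat\omega)\le R\,T^\star\big)\ge\tfrac12$$

on every MDP as above with $S$ states, $A$ actions and discount $\gamma$.

## 4 Limits of Model-Free Exploration Allocations

Our hard instances have *flat rewards*: in every state, action $0$ pays $\mathrm{Ber}(3/4)$ and every other action pays $\mathrm{Ber}(1/4)$. Then $V^\star$ is constant, all gaps equal $1/2$, and the information given to the rule for free does not depend on $P$.

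### 4.1 Lower bounds on $T(\hat\omega)$

We begin with deterministic rules.

**Theorem 4.1.** *Let $K\ge0$ and $J\ge1$ be integers, let $L=2^J$, and suppose that $8(K+1)JL\le S$. For every deterministic $K$-query rule, there is a communicating MDP with flat rewards and $D\le S^2/4$ such that*

$$T^\star\le\frac{2S^3A}{(1-\gamma)^2}\qquad\text{and}\qquad T(\hat\omega)\ge A^{L-1}.$$

If $K+1\le S/16$, the largest admissible $L$ satisfies $L-1=\Omega(S/((K+1)\log S))$. On these instances, every answer that the rule receives is the one it would receive if all transitions were uniform.

Our main result allows randomization and is sharp.

**Theorem 4.2.** *Fix $\gamma,\rho\in(0,1)$, and put $\kappa=\ln\frac{S}{S-K}$. As $K\to\infty$, uniformly over $A\ge2$ and $S\ge K/\rho$,*

$$\ln R(S,A,K)=(1+o(1))\,\frac{\ln K\,\ln(AK)}{\kappa}.$$

For $1\ll K\ll S$, the price is $(AK)^{(1+o(1))(S/K)\ln K}$. For $K=\lfloor S/2\rfloor$, it is $(SA)^{(1+o(1))\log_2S}$. Since $R$ is non-increasing in $K$, applying the theorem at $K=\lfloor\rho S\rfloor$ gives the following.

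**Corollary 4.3.** *Fix $\gamma,\rho\in(0,1)$. If $K\le\rho S$, then $R(S,A,K)\ge(SA)^{\Omega(\log S)}$ as $S\to\infty$. Hence a price polynomial in $S$ and $A$ requires $K\ge(1-o(1))S$.*

By contrast, the backups of $S-1$ state indicators reveal $P$. Every flow can be approximated by flows of full support, and these are realized by stationary policies. Thus $R(S,A,S-1)=1$.

### 4.2 Example: locks among decoys

We now describe the instances behind Theorem 4.2. There is a home state $o$, a trap $\dagger$, and a set $Z$ of $S-2$ other states. A *layout* $\Lambda$ specifies $m$ disjoint sequences $(x_{j,1},\dots,x_{j,n})$ of distinct states in $Z$, called *locks*. It also specifies *keys* $k_{j,i}\in\mathcal A\setminus\{0\}$ for $i<n$. The remaining states of $Z$ are *decoys*.

Let $I=(\{o\}\cup Z)\times\mathcal A$. From $(s,a)\in I$, the next state is:

- $z\in Z$, with probability $c_z(s,a)$;
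- the trap, with probability $\frac12\mathbf 1\{a\ne0\}$;
- home, with the remaining probability.

Under every action, the trap leads home with probability $\epsilon$ and otherwise loops.

Each lock state has a column $c_z\in\mathbb R^I$ with a single nonzero entry:

$$c_{x_{j,1}}(o,0)=\epsilon,\qquad c_{x_{j,i+1}}(x_{j,i},k_{j,i})=\epsilon .$$

A decoy has the column $c_z=\sigma_z\xi_z$. The vector $\xi_z$ is uniform on $[1,2]^I$, and the scale is $\sigma_z=\eta e^{-E_z/\eta}$, where $E_z$ is standard exponential and $\eta>0$ is small. We draw $\Lambda$ uniformly, and we draw $\xi_z$ and $E_z$ for *every* $z\in Z$, all independently.

The scales are so widely spread that, in any query, one new column masks all the others. The rule can therefore only search for locks one state at a time, and it misses some lock of length about $(\ln K)/\kappa$. To cross that lock, it must guess the keys. It must also guess where to use them, because non-zero actions at decoys keep it in the trap. Each step costs a factor of roughly $AK$.

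## 5 A Matching Model-Free Exploration Rule

The lower bound is attained by policies that head for a random goal, except on a small random set of states.

> **Algorithm 1: Random goals with local changes**
>
> **Input:** $1\le K<S$.
>
> 1. Set $n=\lceil\ln(4K)/\kappa\rceil$ and $L=\min\{S,\ n+\lfloor S/K\rfloor\}$.
> 2. Draw a uniformly random set $\mathcal G$ of $K$ states.
> 3. For each $g\in\mathcal G$, query $H_g$ and choose $\pi_g(s)\in\arg\min_aH_g(s,a)$.
> 4. Output the uniform mixture indexed by triples $(g,U,\mathbf a)$, where $g\in\mathcal G$, $U\subseteq\mathcal S$, $|U|=L$ and $\mathbf a\in\mathcal A^U$. The corresponding policy plays $\mathbf a$ on $U$ and $\pi_g$ elsewhere.

The mixture is large, but a policy can be sampled from it using only the $K$ stored tables.

**Proposition 5.1.** *On every communicating MDP, with probability at least $1/2$, the allocation of Algorithm 1 satisfies*

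$$\hat\omega\ \ge\ \frac{\omega}{2SAK\,(eAK)^L}\quad\text{entrywise, for all }\omega\in\Omega(\phi).$$

*In particular, $R(S,A,K)\le2SAK(eAK)^L$.*

Because the guarantee is entrywise, it holds for all reward distributions at once. The rule never has to solve the non-convex problem that defines $T$.

## 6 Conclusions

We determined, to first order in the exponent, the worst-case price of committing to an exploration strategy computed from $K$ exact value functions, for large $K$ with $K/S$ bounded away from one. Within this design, more moments and better allocation formulas cannot replace the navigation constraints. A polynomial price requires asymptotically as many tables as the model. A smaller model-free method with such a guarantee must use other information, for example visit counts.

## References

[1] A. Al Marjani and A. Proutiere. Adaptive sampling for best policy identification in Markov decision processes. *ICML*, 2021.

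[2] A. Al Marjani, A. Garivier and A. Proutiere. Navigating to the best policy in Markov decision processes. *NeurIPS*, 2021.

[3] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 1981.

[4] D. Bertsekas and J. Tsitsiklis. An analysis of stochastic shortest path problems. *Mathematics of Operations Research*, 1991.

[5] M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

[6] D. Cheikhi and D. Russo. On the limited representational power of value functions and its links to statistical (in)efficiency. arXiv:2403.07136, 2024.

[7] A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.

[8] D. Halikias, M. Hochstenbach and A. Townsend. Transpose-free linear algebra. arXiv:2606.01335, 2026.

[9] E. Hazan, S. Kakade, K. Singh and A. Van Soest. Provably efficient maximum entropy exploration. *ICML*, 2019.

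[10] M. Hu, J.-Q. Hu and E. Zhou. Optimal data acquisition for reinforcement learning: a large deviations perspective. arXiv:2605.28675, 2026.

[11] C. Jin, Z. Allen-Zhu, S. Bubeck and M. Jordan. Is Q-learning provably efficient? *NeurIPS*, 2018.

[12] B. Pinon, R. Jungers and J.-C. Delvenne. Efficiency separation between RL methods: model-free, model-based and goal-conditioned. arXiv:2309.16291, 2023.

[13] A. Russo and A. Proutiere. Model-free active exploration in reinforcement learning. *NeurIPS*, 2023. arXiv:2407.00801.

[14] W. Sun, N. Jiang, A. Krishnamurthy, A. Agarwal and J. Langford. Model-based RL in contextual decision processes: PAC bounds and exponential improvements over model-free approaches. *COLT*, 2019.

[15] X. Sun, D. Woodruff, G. Yang and J. Zhang. Querying a matrix through matrix-vector products. *ICALP*, 2019.

[16] R. Sutton et al. Horde: a scalable real-time architecture for learning knowledge from unsupervised sensorimotor interaction. *AAMAS*, 2011.

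[17] J. Ullman and M. Yannakakis. High-probability parallel transitive-closure algorithms. *SIAM Journal on Computing*, 1991.

[18] T. Wang. Average-reward policy identification from a single continuing trajectory. arXiv:2610.20486, 2026.

[19] S. Whitehead. A complexity analysis of cooperative mechanisms in reinforcement learning. *AAAI*, 1991.

# Appendix

## Limitations

- **Scope.** The lower bounds concern strategies that are fixed once the value functions are known. They do not apply to all low-memory online algorithms, or to the transient effect of bootstrapping in MF-BPI.
- **Instances.** The MDPs behind Theorem 4.2 have a very large diameter and a very large $T^\star$. For polynomial $T^\star$, we prove a lower bound only for deterministic rules. The randomized price on that class remains open.
- **Queries.** The lower bound in Theorem 4.2 uses $\bar\beta<1$ for auxiliary tasks. Proposition 5.1 assumes exact goal values and does not count the cost of learning them.

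## A Proofs

We first relate the characteristic time to visitation frequencies. We then prove the main results, and finish with the technical lemmas.

### A.1 Preliminaries

**Lemma A.1.** *Restrict the actions allowed in each state in any way that keeps $x$ accessible from every state, and let $a$ be allowed at $x$. There is a deterministic stationary policy $\pi$, using allowed actions, such that*

$$\omega_\pi(x,a)=\frac1{1+(Ph)(x,a)}\ge\omega(x,a)$$

*for every flow $\omega$ supported on allowed pairs. Here $h$ is the minimal hitting time of $x$ in the restricted MDP.*

*Proof.* Let $\pi$ play $a$ at $x$ and be greedy for $h$ elsewhere. It reaches $x$ from every state, and its mean return time is $1+(Ph)(x,a)$. This gives the equality. For a flow $\omega$,

$$\sum_{s,b}\omega(s,b)\,\big[1+(Ph)(s,b)-h(s)\big]=1.$$

By (1), the bracket is nonnegative at every allowed pair. Keeping only the term $(x,a)$ gives the inequality. ∎

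Apply the lemma without restrictions to each of the $SA$ pairs, and average the resulting flows. We obtain $\bar\omega\in\Omega(\phi)$ such that

$$\bar\omega\ge\frac{\omega}{SA}\ \text{ for all }\omega\in\Omega(\phi),\qquad \min_{s,a}\bar\omega(s,a)\ge\frac1{SA(1+D)}.\tag{3}$$

**Lemma A.2.** *With flat rewards, $T(\omega)\ge1/\omega(x)$ for every allocation $\omega$ and state $x$. Moreover, $T^\star\le8SA(1+D)/(1-\gamma)^2$.*

*Proof.* Exchanging the reward laws of actions $0$ and $1$ at $x$ gives an alternative MDP. Its cost is at most $\omega(x)\,\mathrm{kl}(3/4,1/4)\le\omega(x)$, which proves the first claim.

Now suppose that all mean rewards of $\psi$ are within $d<(1-\gamma)/4$ of those of $\phi$. Whatever the kernel of $\psi$, the value of the all-zero policy has span at most $2d/(1-\gamma)$. The advantage of any other action is therefore at most

$$-\tfrac12+2d+\frac{2\gamma d}{1-\gamma}<0,$$

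so $\psi\notin\mathrm{Alt}(\phi)$. By Pinsker's inequality, every alternative has $\mathrm{KL}_{\phi|\psi}(s,a)\ge(1-\gamma)^2/8$ at some pair. The second claim follows by evaluating $T$ at $\bar\omega$ and using (3). ∎

### A.2 Proof of Theorem 4.1

Let $\nu$ be uniform on $\mathcal S$. Run the rule on the MDP with flat rewards whose kernel $P_\nu$ has all rows equal to $\nu$. Associate a vector $v_k$ with the $k$-th query: the vector being backed up, the state value function of the auxiliary task, or $h_g$.

Suppose that a communicating kernel $P$ satisfies $Pv_k=P_\nu v_k$ for all $k$. Each value function $v_k$ then solves the same Bellman equation under $P$. By uniqueness and induction on $k$, the rule receives the same answers and returns the same mixture.

**Construction.** Lemma A.5, applied to $v_1,\dots,v_K$, gives distributions $\nu_0,\dots,\nu_{L-1}$ and a map $\mathrm{lev}:\mathcal S\to\{0,\dots,L-1\}$ such that:

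1. every $v_k$ has the same mean under $\nu_i$ as under $\nu$, and $\frac1L\sum_i\nu_i=\nu$;
2. $\nu_i$ is supported on $\{\mathrm{lev}\le i\}$, and $\mathbb E_{\nu_i}[\mathrm{lev}]\ge i-\frac14$.

Choose keys $k_0,\dots,k_{L-2}\in\mathcal A$. At a state of level $i\le L-2$, action $k_i$ draws the next state from $\nu_{i+1}$. Every other state-action pair is a *reset* and draws it from $\nu_0$.

**The optimal time.** Below the top level, playing the key raises the level by at most one, and by at least $3/4$ in expectation. By optional stopping, a walk from level $0$ that plays the keys hits level $i$ in expected time at most $4i/3$. In particular, the top level is nonempty.

Every state $z$ has $\nu_i(z)\ge1/S$ for some $i$. To draw from $\nu_i$, reset and, if $i\ge1$, climb to level $i-1$ and play its key. This takes at most $2+4(L-2)/3\le2L-1$ steps in expectation. Repeating until $z$ is drawn shows that the MDP is communicating, with

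$$1+D\le2SL\le S^2/4.$$

Lemma A.2 now gives the bound on $T^\star$. By property 1, the output of the rule does not depend on the keys.

**The time of the rule.** Fix a stationary policy, and cut its trajectory at the resets. The resulting cycles are i.i.d. with finite mean length. Each visits the top level at most once, so the frequency of the top level is at most the probability that a cycle reaches it.

To reach the top, a cycle must play $k_i$ at its first visit to level $i$, for every $i\le L-2$. Take the keys independent and uniform. The cycle up to that visit, including the action chosen there, does not depend on $k_i$. Averaged over the keys, the probability of reaching the top is therefore at most $A^{-(L-1)}$.

Now average over the mixture. For some choice of keys, every top-level state $x$ has $\hat\omega(x)\le A^{-(L-1)}$. Lemma A.2 completes the proof. ∎

### A.3 Proof of Proposition 5.1 and of the upper bound in Theorem 4.2

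Let $\bar\pi(a|s)=\bar\omega(s,a)/\bar\omega(s)$, with $\bar\omega$ from (3). The state chain $\bar P$ of this policy is irreducible and has stationary law $\bar\omega(\cdot)$. Its time reversal is

$$\tilde P(s,s')=\frac{\bar\omega(s')\bar P(s',s)}{\bar\omega(s)}.$$

Let $p_{g,U}(x)$ be the probability that the reversed chain, started at $x$, stays in $U$ up to and including its first visit to $g$.

**Lemma A.3.** *For all $g$, $U$ and $(x,a)$, some deterministic stationary policy $\pi$ agrees with $\pi_g$ outside $U$ and satisfies $\omega_\pi(x,a)\ge p_{g,U}(x)\,\bar\omega(x,a)$.*

*Proof.* Assume that $p_{g,U}(x)>0$, so that $x,g\in U$. An excursion of $\bar\pi$ from $g$ has mean length $1/\bar\omega(g)$. Call its *first phase* the part before it returns to $g$ or leaves $U$. Reversing each path from $g$ to $x$ shows that the expected number of visits to $(x,a)$ in the first phase is

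$$p_{g,U}(x)\,\bar\omega(x,a)/\bar\omega(g).$$

Modify the excursion by playing $\pi_g$ after the first phase. Its mean length cannot increase, because $\pi_g$ minimizes the time to reach $g$. The expected visit counts of the modified excursion, divided by its mean length, form a flow $\omega'$ with $\omega'(x,a)\ge p_{g,U}(x)\bar\omega(x,a)$.

Outside $U$, this flow uses only the actions of $\pi_g$. Under that restriction, $x$ is still accessible from every state, through $g$. Lemma A.1 gives the required policy. ∎

We claim that, with probability at least $1/2$ over $\mathcal G$,

$$\sum_{g\in\mathcal G}\ \sum_{|U|=L}p_{g,U}(x)\ge\tfrac12\qquad\text{for every }x.\tag{4}$$

This is immediate if $L=S$, so assume that $L<S$. Call $x$ *bad* if, with probability more than $1/2$, the first $n$ distinct states of the reversed chain from $x$ all avoid $\mathcal G$.

A fixed set of $n$ states avoids $\mathcal G$ with probability at most $(1-K/S)^n\le1/(4K)$. By Markov's inequality, each state is bad with probability at most $1/(2K)$. Hence, with probability at least $1/2$, fewer than $S/K$ states are bad.

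On this event, the reversed chain from any $x$ visits at most $\lfloor S/K\rfloor$ distinct states before it reaches a state that is not bad. From there, with probability at least $1/2$, it hits $\mathcal G$ within $n$ distinct states. The whole path then lies in a set of size $L$, and a union bound gives (4).

Since $L\ge S/K$, the mixture has $K\binom SLA^L\le K(eAK)^L$ components. For a given $(x,a)$, keep for each $(g,U)$ only the component supplied by Lemma A.3. Then (4) yields

$$\hat\omega(x,a)\ge\frac{\bar\omega(x,a)}{2K(eAK)^L}.$$

Together with (3) and (2), this proves Proposition 5.1.

For $K\le\rho S$, we have $K/S\le\kappa\le C_\rho K/S$ for a constant $C_\rho$. Consequently,

$$\frac{\ln K}\kappa\to\infty,\qquad \frac SK=o\Big(\frac{\ln K}\kappa\Big),\qquad \ln(SAK)=o\Big(\frac{\ln K\ln(AK)}\kappa\Big).\tag{5}$$

Thus $L\le(1+o(1))(\ln K)/\kappa$, and the upper bound in Theorem 4.2 follows. ∎

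### A.4 Proof of the lower bound in Theorem 4.2

**Parameters.** Fix $\alpha\in(0,1)$. In the construction of Section 4.2, take

$$n=\Big\lfloor\frac{(1-\alpha)\ln K}{\kappa}\Big\rfloor,\qquad m=\lfloor K^{1-\alpha/2}\rfloor,\qquad \zeta=\Big(\frac{4(n-1)}{(A-1)(S-K-2)}\Big)^{n-1}.$$

Since $n\le(S/K)\ln K$, we have $mn=o(S)$. For large $K$, therefore, $m,n\ge2$ and $2mn\le S-K-2$. In particular, $\zeta\le1$.

We choose $\eta\le1/(4S)$ last, after the rule is fixed. Let $\underline\sigma\in(0,\eta)$ be such that the event

$$\mathcal E=\Big\{\min_{z\in Z}\sigma_z\ge\underline\sigma\Big\}$$

has probability at least $1-\eta$, and set $\epsilon=\underline\sigma\zeta^2/2$. Each row in $I$ puts mass at most $2S\eta\le1/2$ on $Z$, so the kernel is well defined.

**Step 1: the optimal time.** Assume $\mathcal E$. Home can be reached from any state in expected time at most $1/\epsilon$. From home, the trap and each decoy can be reached within the same bound.

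To reach a state of lock $j$, play the keys on that lock and action $0$ elsewhere. An excursion from home succeeds with probability at least $\epsilon^n$. It spends at most two steps outside the trap on average. It enters the trap with probability at most $\epsilon$, so its mean length is at most $3$. Wald's identity bounds the hitting time by $3\epsilon^{-n}$. Hence the MDP is communicating, $1+D\le5\epsilon^{-n}$, and

$$T^\star\le\frac{40SA\,\epsilon^{-n}}{(1-\gamma)^2}.\tag{6}$$

**Step 2: the flow through a lock.** For a stationary policy $\pi$, let $B_\pi=\{z\in Z:1-\pi(0|z)\ge\zeta\}$. Define

$$W_j(\pi)=\mathbf 1\big\{x_{j,1},\dots,x_{j,n-1}\in B_\pi,\ \ B_\pi\text{ contains no decoy}\big\}\prod_{i<n}\pi(k_{j,i}|x_{j,i}).$$

The flow equations give

$$\omega_\pi(x_{j,n})=\epsilon^n\,\omega_\pi(o,0)\prod_{i<n}\pi(k_{j,i}|x_{j,i}).$$

If some $x_{j,i}$ with $i<n$ lies outside $B_\pi$, the product is at most $\zeta$. If $B_\pi$ contains a decoy, then on $\mathcal E$ the flow into the trap is at least $\underline\sigma\,\omega_\pi(o,0)\,\zeta/2$. The flow out of the trap is at most $\epsilon$, so in this case $\omega_\pi(o,0)\le\zeta$.

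Let $W_j$ be the average of $W_j(\pi)$ over the output mixture. On $\mathcal E$, we have shown that

$$\hat\omega(x_{j,n})\le\epsilon^n(\zeta+W_j).\tag{7}$$

Note that $W_j$ depends only on the layout and the output.

**Step 3: reduction to a search problem.** An *inspection algorithm* has private randomness, independent of $\Lambda$, and accesses $\Lambda$ by inspecting one unrevealed state of $Z$ at a time. If that state is a decoy, this fact is revealed. Otherwise, its whole lock is revealed, with its index and keys. The algorithm stops, at the latest, upon inspecting its $K$-th decoy. It then outputs a mixture of stationary policies.

**Lemma A.4.** *Fix a $K$-query rule and $\delta>0$. For all small enough $\eta$, there is an inspection algorithm whose joint law of layout and output is within total variation distance $\delta$ of that of the rule.*

We prove this lemma in Section A.5. The next two steps concern an arbitrary inspection algorithm.

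**Step 4: some lock stays hidden.** View the layout as a uniform assignment of $mn$ lock positions and $N_0=S-2-mn$ labelled decoy positions to $Z$. Each inspection finds a position that is uniform among those not yet revealed. We can therefore generate the inspected positions by giving all positions independent uniform times in $[0,1]$, reading them in increasing order, and skipping those already revealed.

Suppose that at least $K$ decoy positions precede time $t$. Then any lock with no position before $t$ stays hidden. Hence

$$\mathbb P(\text{all locks are revealed})\le\mathbb P\big(\mathrm{Bin}(N_0,t)<K\big)+\exp\big(-m(1-t)^n\big).$$

Take $t=(1+1/\ln K)K/N_0$. By Chebyshev's inequality, the first term is at most $2(\ln K)^2/K$. Also, $t=(1+o(1))K/S$ and $K/S\le\rho$, so $-\ln(1-t)=(1+o(1))\kappa$. It follows that $m(1-t)^n\ge K^{\alpha/2-o(1)}$. Some lock therefore stays hidden with probability $1-o(1)$.

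**Step 5: a hidden lock is rarely crossed.** Condition on the private randomness and on all inspection results, and suppose that some lock is hidden. Let $j$ be the least index of such a lock. The output is now fixed, and the layout is uniform among those consistent with the results.

Let $Z'$ be the set of unrevealed states, and put $N=|Z'|$. This set contains at least $N_0-K\ge(S-K-2)/2\ge mn$ decoys. Thus at most half of its states belong to locks.

Fix a policy $\pi$ of the mixture, and let $d=|B_\pi\cap Z'|$. If $d<n-1$, then $W_j(\pi)=0$. Otherwise, the first $n-1$ states of lock $j$ lie in $B_\pi$ with probability $\binom d{n-1}/\binom N{n-1}$. Given their locations, the other $d-n+1$ states of $B_\pi\cap Z'$ all belong to locks with probability at most $2^{-(d-n+1)}$. Since $\binom d{n-1}\le2^d$, the indicator in $W_j(\pi)$ has expectation at most

$$\frac{2^{n-1}}{\binom N{n-1}}\le\Big(\frac{2(n-1)}N\Big)^{n-1}\le\Big(\frac{4(n-1)}{S-K-2}\Big)^{n-1}.$$

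Given all locations, the keys of lock $j$ are independent and uniform. The product in $W_j(\pi)$ then has expectation at most $(A-1)^{-(n-1)}$. Therefore $\mathbb EW_j\le\zeta$, and $W_j\le4\zeta$ with conditional probability at least $3/4$.

**Conclusion.** Take $K$ large, and then take $\eta$ small. By Steps 3–5, with probability at least $2/3$, the event $\mathcal E$ holds and the output of the rule satisfies $\min_jW_j\le4\zeta$. In that case, (6), (7) and Lemma A.2 give

$$\frac{T(\hat\omega)}{T^\star}\ge\frac{(1-\gamma)^2}{200\,SA\,\zeta}.$$

By averaging, there is a fixed MDP on which this inequality holds with probability at least $2/3$ over the randomness of the rule. Its right-hand side is thus a lower bound on $R(S,A,K)$.

Finally, $n\le(S/K)\ln K$ implies that, for some $c_\rho>0$,

$$\ln\frac1\zeta\ge(n-1)\ln\frac{c_\rho AK}{\ln K}=(1-\alpha-o(1))\frac{\ln K\ln(AK)}\kappa .$$

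By (5), the factor $200SA/(1-\gamma)^2$ is negligible. Since $\alpha$ was arbitrary, the theorem follows. ∎

### A.5 Technical lemmas

#### A.5.1 Splitting the uniform distribution

**Lemma A.5.** *Let $v_1,\dots,v_K\in\mathbb R^{\mathcal S}$ and $L=2^J$, with $8(K+1)JL\le S$. There are distributions $\nu_i$ and a map $\mathrm{lev}$ with properties 1 and 2 of Section A.2.*

*Proof.* Put $f(z)=(1,v_1(z),\dots,v_K(z))$. Take a complete binary tree of depth $J$, with leaves numbered $0,\dots,L-1$ from left to right. Assign the set $\mathcal S$ to the root. At an internal node $t$ with assigned set $Z_t$, choose a vertex $x$ of the polytope

$$\Big\{x\in[0,1]^{Z_t}:\ \sum_{z\in Z_t}x_zf(z)=\frac12\sum_{z\in Z_t}f(z)\Big\}.$$

The polytope contains the constant vector $1/2$, so it is nonempty. It has $K+1$ equality constraints, so the set $F_t$ of fractional coordinates of $x$ has size at most $K+1$. Assign $\{x=1\}$ to the left child and $\{x=0\}$ to the right child.

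Give the states of $F_t$ the level of the leftmost leaf below $t$. Give the states assigned to leaf $i$ the level $i$.

Define $\nu_i$ as follows. Each state assigned to leaf $i$ gets mass $L/S$. If $t$ is the ancestor of $i$ at depth $j<J$, each $z\in F_t$ gets mass $2^{j+1}x_z/S$ when the path to $i$ turns left at $t$. It gets mass $2^{j+1}(1-x_z)/S$ when the path turns right.

Iterating the equality constraints along the path gives $\mathbb E_{\nu_i}f=\mathbb E_\nu f$. In particular, $\nu_i$ has total mass one. Summing over $i$, each state receives mass $L/S$. This proves property 1.

The support of $\nu_i$ lies in $\{\mathrm{lev}\le i\}$. At depth $j$, the set $F_t$ has mass at most $2^{j+1}(K+1)/S$, and its level is within $L2^{-j}$ of $i$. Therefore

$$\mathbb E_{\nu_i}[i-\mathrm{lev}]\le\frac{2(K+1)JL}S\le\frac14 .\qquad\blacksquare$$

#### A.5.2 Queries as fixed-point equations

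In the rest of the paper we prove Lemma A.4. Vectors carry the sup norm, and linear maps carry the induced norm. Put $M=2/(1-\bar\beta)$. Constants in $O(\cdot)$ may depend on $S$, $A$ and $M$, but not on $\eta$ or on the queries.

Let $C\in\mathbb R^{I\times Z}$ have columns $c_z$, so that $\|C\|=O(\eta)$. A *probe* is an $M$-Lipschitz map $F:\mathbb R^I\to\mathbb R^Z$. Its *result* is the solution of $y=CF(y)$, which exists and is unique for small $\eta$.

On $\mathcal E$, every query can be answered from the result of one probe, as follows. Let $P_\circ$ be the known kernel obtained by setting $C=0$, and extend $y$ by zero to the rows of the trap.

*Backup.* Take the constant map $F=v|_Z-v(o)$. Then $Pv=P_\circ v+y$.

*Auxiliary task.* Let $V_y$ be the requested state value function under $P_\circ$ with reward $\tilde r+\beta y$. Take $F(y)=V_y|_Z-V_y(o)$, which is $2\beta/(1-\beta)$-Lipschitz. At the fixed point, $V_y$ solves the Bellman equation under $P$. The answer is $\tilde r+\beta(P_\circ V_y+y)$.

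*Goal $\dagger$.* We have $h_\dagger=2$ outside the trap, whatever $C$ is. Take $F=0$.

*Goal $o$.* We have $h_o(\dagger)=1/\epsilon$. With $y=C\,h_o|_Z$,

$$H_o(s,a)=1+\frac{\mathbf 1\{a\ne0\}}{2\epsilon}+y(s,a)\qquad\text{on }I.$$

Let $F(y)(z)$ be the minimum over $a$ of the right-hand side at $s=z$.

*A decoy goal $g$.* From $\{o\}\cup Z$, always playing $0$ reaches $g$ in expected time at most $1/\underline\sigma$. Any other action costs more than $1/(2\epsilon)\ge1/\underline\sigma$, so action $0$ is optimal. Put $v=1-h_g|_Z/h_g(o)$ and $y=Cv$. For $s\in\{o\}\cup Z$ with $s\ne g$, equation (1) reads

$$h_g(s)=1+h_g(o)\,\big(1-y(s,0)\big).$$

Hence $h_g(o)=1/y(o,0)$, and $v(z)=y(z,0)-y(o,0)$ for $z\ne g$. Take

$$F(y)(g)=1,\qquad F(y)(z)=y(z,0)-y(o,0)\quad(z\ne g).\tag{8}$$

The result $y$ determines $h_g$, since $h_g(\dagger)=1/\epsilon+h_g(o)$. It also determines $Ph_g=P_\circ h_g-h_g(o)\,y$.

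*A goal $g$ in a revealed lock.* This lock can be entered only from $o$. Hence $h_g=h_o+h_g(o)+d$ for a vector $d$ supported on the lock, and

$$H_g=H_o+h_g(o)+Pd.$$

The term $Pd$ involves only the known columns of the lock. Given $H_o$, the unknowns $h_g(o)$ and $d$ are therefore determined by (1). We use the probe for goal $o$.

Each case gives a measurable map from the result of the probe to the answer. We extend this map by zero wherever it is undefined.

#### A.5.3 Proof of Lemma A.4

**The procedure.** We maintain the set $Z'$ of unrevealed states, a matrix $\hat C$, and linear forms $\ell_z$ on $\mathbb R^Z$ for $z\in Z'$. Initially $Z'=Z$, $\hat C=0$ and $\ell_z(v)=v(z)$. The procedure has a *real* version, which we consider only on $\mathcal E$, and an *ideal* version. They differ in one place. Each query of the rule is processed as follows.

1. Choose the probe $F$ from Section A.5.2. For a goal in $Z$ that is not in a revealed lock, use (8). Let $Y(u)$ be the solution of $y=\hat CF(y)+u$, and put $G(u)=F(Y(u))$. Set $b_z=\sigma_z\ell_z(G(0))$ for $z\in Z'$. If all $b_z$ vanish, return the result $Y(0)$.

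2. Otherwise, let $p$ maximize $|b_z|$. Abort if $|b_z|>\eta|b_p|$ for some other $z\in Z'$. Inspect $p$, and abort if a newly revealed state has scale below $\underline\sigma$.

3. If $p$ belongs to a lock, add $c_z\ell_z$ to $\hat C$ for every $z$ in that lock. Remove these states from $Z'$, and go back to step 1.

4. If $p$ is a decoy, define $w\in\mathbb R^I$. In the real version, $w=(y-\hat CF(y))/b_p$, where $y$ is the true result. In the ideal version, $w=\xi_p$. Put $u=b_pw$ and $v=G(u)$, and return the result $Y(u)$. Then remove $p$ from $Z'$ and update

$$\hat C\leftarrow\hat C+\frac{u\,\ell_p}{\ell_p(v)},\qquad \ell_z\leftarrow\ell_z-\frac{\ell_z(v)}{\ell_p(v)}\,\ell_p\quad(z\in Z').$$

After an abort, the output is a fixed policy.

Each query ends as soon as a decoy is inspected. The ideal version is therefore an inspection algorithm. Its private randomness consists of all the $\sigma_z$, all the $\xi_z$, and the random seed of the rule.

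**The real version answers correctly until it aborts.** Every update adds multiples of forms indexed by states that leave $Z'$. Hence, for $z,z'\in Z'$, we always have $\hat Ce_z=0$ and $\ell_{z'}(e_z)=\mathbf 1\{z=z'\}$.

If (8) is used for an unrevealed goal $g$, then $F(0)=e_g$. It follows that $Y(0)=0$, $G(0)=e_g$ and $p=g$. So if $g$ lies in a lock, that lock is revealed and the probe is replaced before any result is returned. The procedure thus always answers with the appropriate probe.

The real version also preserves the identity

$$C=\hat C+\sum_{z\in Z'}c_z\ell_z.\tag{9}$$

Indeed, given (9), the true result is $Y(u)$, where

$$u=\sum_{z\in Z'}c_z\,\ell_z(G(u)).\tag{10}$$

If all $b_z$ vanish, then $u=0$ solves (10), as step 1 requires. Step 3 only moves terms within (9). The update in step 4 comes from solving (10) for $c_p$ and substituting into (9).

**Size estimates.** In both versions, we show by induction over the at most $S$ updates that

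$$\|\hat C\|=O(\eta),\qquad \sigma_z\|\ell_z\|=O(\eta)\quad(z\in Z').\tag{11}$$

These bounds hold initially. For small $\eta$, they ensure that $Y$ is well defined and that $G$ is $2M$-Lipschitz. Step 3 preserves them, because $\|c_z\|=\epsilon\le\sigma_z$ for the revealed lock states.

In step 4, define

$$f_z(w)=\frac{\sigma_z\,\ell_z(G(b_pw))}{b_p}.$$

Then $f_p(0)=1$, and $|f_z(0)|\le\eta$ for $z\ne p$. Each $f_z$ is $O(\eta)$-Lipschitz, since the factor $b_p$ cancels. In the real version, (10) becomes

$$w=\xi_pf_p(w)+\sum_{z\in Z'\setminus\{p\}}\frac{c_z}{\sigma_z}f_z(w).\tag{12}$$

On $\mathcal E$, all the vectors $c_z/\sigma_z$ have norm at most $2$. The right-hand side of (12) is thus an $O(\eta)$-contraction, and its unique fixed point satisfies $w=\xi_p+O(\eta)$.

In both versions, then, $w\in[0,3]^I$, $f_p(w)=1+O(\eta)$, and $f_z(w)=O(\eta)$ for $z\ne p$. In particular, $\ell_p(v)\ne0$. The update adds $w\,\sigma_p\ell_p/f_p(w)$ to $\hat C$, and it subtracts $(f_z(w)/f_p(w))\,\sigma_p\ell_p$ from $\sigma_z\ell_z$. This proves (11).

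**The ideal version rarely aborts.** Fix the layout, the vectors $\xi_z$ and the seed. Before an execution of step 2, condition on the absence of an earlier abort, on the earlier choices of $p$, and on the scales of the revealed states. These data determine the numbers $\ell_z(G(0))$.

The conditioning constrains the unrevealed scales only through the earlier inequalities $|b_z|\le\eta|b_p|$. Each of these is an upper bound on a single $\sigma_z$. The unrevealed scales therefore remain independent. By the memoryless property of $E_z$, each $\ln\sigma_z$ has conditional density at most $\eta$.

The first kind of abort requires two nonzero numbers $|b_z|$ whose logarithms differ by at most $\ln(1/\eta)$. This has probability at most $S^2\eta\ln(1/\eta)$ at each of the at most $S$ executions. The second kind requires $\mathcal E$ to fail. The total probability of an abort is thus $O(\eta\ln(1/\eta))$.

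**The two versions are close.** Now fix the layout, the seed, and scales that satisfy $\mathcal E$. A *configuration* consists of the list of vectors $w$ obtained so far, together with the vectors $\xi_z$ of the unrevealed decoys. The list determines the run up to the next execution of step 4, including the choice of $p$ and the functions $f_z$.

A real step removes $\xi_p$ from the configuration and appends the solution of (12) to the list. An ideal step appends $\xi_p$ itself. In the ideal version, given the list, the remaining $\xi_z$ are independent and uniform.

Apply one real step to an ideal configuration. Condition on the list and on all remaining vectors except $\xi_p$. On $[0,3]^I$, equation (12) is equivalent to $\xi_p=\Psi(w)$, where

$$\Psi(w)=\frac1{f_p(w)}\Big(w-\sum_{z\in Z'\setminus\{p\}}\frac{c_z}{\sigma_z}f_z(w)\Big).$$

On this cube, $\Psi-\mathrm{id}$ has sup norm $O(\eta)$ and Lipschitz constant $O(\eta)$. Hence $\Psi$ is injective, with a $(1+O(\eta))$-Lipschitz inverse. For a suitable constant $c$, it maps $[1+c\eta,2-c\eta]^I$ into $[1,2]^I$. Every Borel subset $X$ of the smaller cube therefore satisfies

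$$\mathbb P(w\in X)\ge\mathrm{vol}\,\Psi(X)\ge(1-O(\eta))\,\mathrm{vol}\,X.$$

The conditional law of $w$ is thus within total variation distance $O(\eta)$ of the uniform law on $[1,2]^I$, which is its law under an ideal step.

Applying the same map to two laws cannot increase their total variation distance. By the triangle inequality, each step therefore adds at most $O(\eta)$ to the distance between the real and ideal configurations. After at most $K\le S$ steps, the distance is still $O(\eta)$.

The list also determines the output and whether the run aborts. Average over the layout, the seed and the scales, and recall that $\mathbb P(\mathcal E)\ge1-\eta$. The real version reproduces the output of the rule unless it aborts. The joint laws of layout and output under the rule and under the ideal version are therefore within $O(\eta\ln(1/\eta))$ of each other. This is at most $\delta$ for small $\eta$. ∎
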